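# Geometry of voting methods that protect every choice above the winner

Claude

*Autonomous unpublished manuscript*

## Abstract

Small studied ranked voting methods in which a voter never needs to demote his or her favorite. We ask for more: a voter, or a like-minded bloc casting identical ballots, should always be able to elect the best attainable candidate with a ballot that is sincere from first place down to that candidate. The only point system with this property is antiplurality voting, which ignores every place but the last. We construct a method with this property, for strict rankings of $m\ge3$ candidates, in which every place matters. It is anonymous, piecewise linear, independent of the scale of the electorate, and neutral apart from tie-breaking, and it satisfies monotonicity and participation. Its winner never loses a pairwise contest by more than $2^{m-2}$ to 1. We then prove, from the geometry of tied elections, that no method with all of these properties guarantees a smaller ratio. Finally, if the electorate has a fixed size and we require only anonymity and the protection of single voters, the ratio can be brought close to $m-1$ in large elections.

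## 1 Introduction

With three or more possible winners, every non-dictatorial deterministic ranked voting method sometimes rewards insincerity [1, 2]. A designer can still hope to choose which kinds of insincerity are needed. The most familiar kind is the vote for a lesser evil, in which a tolerable candidate is placed ahead of a better one who cannot win. Small [3], building on the Favorite Betrayal Criterion discussed by Ossipoff and others [4], examined the Strong Favorite Betrayal Criterion (SFBC). It requires that a voter can always obtain her best attainable outcome while listing her favorite alone in first place. The main families in his classification are point systems that score the first two places equally.

Such a system only moves the dilemma down one line. A voter whose first two choices are both hopeless may keep her favorite on top, but she may have to put the lesser evil ahead of her second choice. We ask whether the dilemma can be removed from the whole ballot.

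Following Small's observation that strategic advice is addressed to factions, we consider a *bloc* of one or more voters who share a sincere ranking and all cast the same ballot. Given the other voters' ballots, a candidate is *attainable* if some choice of the bloc's ballot elects that candidate.

**Definition 1.** A method satisfies the **Lesser Evil Criterion** (LEC) if, whatever the other voters do, every bloc can elect its most preferred attainable candidate with a ballot that agrees with its sincere ranking from first place down to and including that candidate.

The LEC implies the SFBC. In the terminology of compromising and burying [5], it says that compromising is never necessary. Voters may still need to rearrange the candidates they like less than the winner.

Antiplurality voting, which elects the candidate with the fewest last places, satisfies the LEC. It does so by disregarding the rest of the ballot, and it can elect $b$ when every voter prefers $a$ to $b$. We will see that no other point system qualifies. Together with Small's results, this suggests that a place on the ballot can be protected only by making it meaningless.

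That is not so. Let the voters who rank every member of a set $B$ above $b$ count as an objection to $b$, whose strength is their number multiplied by $2^{|B|}$. The *doubling method* elects the candidate whose strongest objection is weakest. We prove two main results.

* The doubling method satisfies the LEC, monotonicity, participation, and Small's five general criteria, recalled below. Every place on the ballot matters, and the winner never loses a pairwise contest by more than $2^{m-2}$ to 1, where $m$ is the number of candidates.
* No method satisfying these criteria does better. For every $r<2^{m-2}$, such a method sometimes rejects a candidate who is ranked first by a majority of more than $r$ to 1.

The method has two ancestors. Restricting $B$ to single candidates gives the minimax method [6], a version of which protects favorites when equal rankings are allowed [4]. Objections by sets of candidates appear, with a different threshold, in Moulin's proportional veto core [7]. Our analysis of a single boundary follows Saari [8] and Small [3]. The exponential bound comes from the places where three or more victory regions meet.

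## 2 Ballots and Criteria

There are $m\ge3$ candidates, and a ballot is a strict ranking of all of them. A *profile* $p\in\mathbb R^{m!}$ lists the nonnegative amount of each ballot type, and we identify a ballot $\sigma$ with its basis vector. We write $|p|$ for the total amount, $v_x(p)$ for the amount with $x$ last, and $p(B\succ b)$ for the amount ranking every member of $B$ above $b$. A *method* assigns one winner to each nonzero integer profile. To *raise* or *lower* a candidate is to move that candidate while keeping the order of the others.

Besides the LEC we use three criteria.

1. **Regularity.** There is a finite set of hyperplanes through the origin such that the winner is constant on each *chamber*, meaning each component of their complement in the open positive orthant $\Omega$. Renaming the candidates permutes the hyperplanes and renames the winners of the chambers.

2. **Monotonicity.** Raising the winner on a ballot does not change the winner.

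3. **Participation** [9]. When a ballot is added, the winner either stays the same or changes to a candidate ranked higher on that ballot.

Regularity is our formal version of Small's Anonymity, Neutrality, No Turnout Quota, Linearity and Decisiveness criteria. It does not restrict how ties on the hyperplanes are broken.

## 3 Outline

Section 4 establishes the properties of the doubling method. Section 5 studies an arbitrary method satisfying our criteria. It shows that near a tie, a ballot counts only against the lowest of the tied candidates. Section 6 uses this to exchange ballots while preserving a tie, and finds that each additional place between a candidate and the bottom of the ballot costs a factor of two. Section 7 relaxes the criteria.

## 4 The Doubling Method

### 4.1 Point systems are not enough

Consider a point system with scores $w_1\ge\dots\ge w_m$, where $w_1>w_m$. Suppose that ties are broken in a fixed order in which $b$ precedes $a$. Take many copies of every ballot that has $a$ and $b$ in the top two places, the same number of each. Add one ballot with $a$ first and $b$ last.

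For one further voter, only $a$ and $b$ can be attainable. She can elect $b$ by listing $b$ first and $a$ last. If her sincere ranking ends with $b\succ a$, the LEC says that this sincere ballot must elect $b$. Hence $w_{m-1}-w_m\ge w_1-w_m$, and the first $m-1$ scores are equal.

**Theorem 1.** *A nonconstant point system with a fixed tie-breaking order satisfies the LEC only if it is antiplurality voting.*

### 4.2 Doubled comparisons have no paradoxes

For distinct candidates $a$ and $b$, define

$$
s(a,b)=\max_{B:\ a\in B,\ b\notin B}2^{|B|}\,p(B\succ b),
\qquad
\psi(b)=\max_{a\ne b}s(a,b).
$$

**Definition 2.** The **doubling method** elects the candidate with the smallest value of $\psi$, breaking ties in a fixed order.

Say that $a$ *beats* $b$ if $s(a,b)>s(b,a)$, or if these are equal and $a$ comes first in the tie-breaking order. We show that this relation has no cycles.

Let $B$ contain neither $a$ nor $b$. A ballot ranking $B$ above $a$ either ranks $B\cup\{b\}$ above $a$ or ranks $B\cup\{a\}$ above $b$. Therefore

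$$
2^{|B|}p(B\succ a)\le \frac{s(b,a)+s(a,b)}2 .
$$

This is where the factor two is used. It follows that

$$
s(b,a)\le\psi(a)\le\max\left\{s(b,a),\ \frac{s(b,a)+s(a,b)}2\right\},
$$

and likewise with $a$ and $b$ interchanged. If $s(b,a)<s(a,b)$, then $\psi(a)<s(a,b)\le\psi(b)$. If $s(b,a)=s(a,b)$, then $\psi(a)=\psi(b)$. This gives:

**Theorem 2.** *The relation "beats" is the ordering by increasing $\psi$, with ties broken in the fixed order. The doubling winner is the candidate who beats all others.*

Who beats whom is determined by the signs of the linear functions

$$
2^{|B|}p(B\succ b)-2^{|B'|}p(B'\succ a),\qquad a\in B,\quad b\in B'. \tag{1}
$$

These functions are nonzero, because their two terms count disjoint sets of ballots. Renaming the candidates permutes them, and no tie occurs unless one of them vanishes. The method is therefore regular.

### 4.3 No bloc needs the lesser evil

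Two facts follow directly from the definition of $s$.

* Ballots ranking $b$ above $a$ contribute nothing to $s(a,b)$.
* The value $s(a,b)$ cannot fall when a ballot is added, or when the set of candidates above $b$ on a ballot is replaced by a superset.

Suppose that $b$ beats $d$. Raising $b$ cannot decrease $s(b,d)$ or increase $s(d,b)$, so Monotonicity holds. The same is true of adding a ballot that ranks $b$ above $d$. An added ballot thus cannot transfer victory to a candidate it ranks below the old winner, so Participation holds.

Now let $b$ be a bloc's best attainable candidate, and let the ballot $\sigma$ elect $b$. Let $C$ be the set of candidates the bloc prefers to $b$. Form a ballot $\tau$ by listing $C$ in sincere order, then $b$, then the remaining candidates in their order on $\sigma$.

Take any remaining candidate $d$. Everyone above $d$ on $\sigma$ is above $d$ on $\tau$, so the change to $\tau$ does not decrease $s(b,d)$. Since $\tau$ ranks $b$ above $d$, the change does not increase $s(d,b)$. Thus $b$ still beats $d$, and the new winner lies in $C\cup\{b\}$. No member of $C$ is attainable, so $b$ wins. This proves the LEC. The same argument, with $s(a,b)=v_b(p)$, covers antiplurality voting.

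### 4.4 Every place matters

Fix $1\le j<m$ and two candidates $a,b$. For each other candidate $x$, take a ballot beginning $a\succ b$ and ending in $x$, together with a copy on which $a$ and $b$ are interchanged. Add one ballot with $a$ in place $j$ and $b$ in place $j+1$. Then

$$
\psi(a)\le\max\{2(m-2),2^{j-1}\},\qquad
\psi(b)\ge\max\{2(m-1),2^{j}\},\qquad
\psi(x)\ge2^m ,
$$

so $a$ wins outright. Interchanging places $j$ and $j+1$ on the added ballot makes $b$ win outright, by symmetry. Both outcomes survive small perturbations of the profile.

Finally, if $b$ wins any election and $a$ is another candidate, then

$$
2\,p(a\succ b)\le s(a,b)\le s(b,a)\le2^{m-1}p(b\succ a).
$$

We have reached our first main result.

**Theorem 3.** *The doubling method satisfies Regularity, Monotonicity, Participation and the LEC. The order of any two adjacent places can decide an election without tie-breaking. If $b$ wins, then*

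$$
p(a\succ b)\le2^{m-2}\,p(b\succ a)\qquad\text{for every }a\ne b .
$$

*In particular, the winner is Pareto efficient, and a candidate ranked first by a majority of more than $2^{m-2}$ to 1 is elected.*

The first choices of the ballots maximizing (1) are exactly the candidates other than $b$. Those of the ballots minimizing it are exactly the candidates other than $a$. Every vector in (1) is therefore of Type 1 in Small's classification. His Theorem 9 identifies a single stage of Type 1 inequalities with a point system. The doubling method shows that this conclusion does not extend to all methods built from Type 1 vectors.

## 5 Voter Incentives and Geometry

Call a method *admissible* if it satisfies Regularity, Monotonicity, Participation and the LEC. Throughout Sections 5 and 6 we fix an admissible method.

### 5.1 Boundaries

The hyperplanes divide $\Omega$ into finitely many relatively open convex cones, which we call *cells*. Let $R_x$ be the closure in $\Omega$ of the union of the chambers won by $x$. The *contenders* at $p\in\Omega$ are the members of

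$$
J(p)=\{x:\ p\in R_x\}.
$$

We have $J(q)\subseteq J(p)$ for all $q$ near $p$. Also, $J(p)=\{x\}$ exactly when $p$ is interior to $R_x$.

A *wall* is a cell of codimension one separating chambers with different winners $a$ and $b$. We regard its normal as a linear function $N_{ab}$ that is positive on the side of $a$, and we put $N_{ba}=-N_{ab}$. Different walls between the same two candidates may have different normals.

Fix a wall with normal $N=N_{ab}$. Suppose that $N(e)<N(e')$, where each of $e,e'$ is a ballot or zero. We can choose a rational profile $q$ near the wall and a small rational $t>0$ such that $q+te$ is in the chamber of $b$, $q+te'$ is in the chamber of $a$, and $q+t\tau$ is in one of these two chambers for every ballot $\tau$. Clearing denominators gives actual elections, with $t$ becoming the size of a bloc.

Participation, applied one voter at a time, now rules out $N(\sigma)<0$ when $\sigma$ ranks $a$ above $b$. Monotonicity rules out a decrease in $N$ when $a$ is raised.

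Next let $\sigma$ end with $a\succ b$. If some ballot had a larger value of $N$, a bloc with sincere ranking $\sigma$ could attain just $a$ and $b$, and voting $\sigma$ would elect $b$. This violates the LEC, since $\sigma$ is the only ballot that is sincere down to $a$. So $\sigma$ maximizes $N$ among ballots, and by raising $a$ we see that every ballot with $b$ last does too. The maximum is positive, because $N$ is nonzero and vanishes at a point of $\Omega$. The same reasoning applies to $N_{ba}$.

**Theorem 4.** *The normal $N_{ab}$ of a wall has these properties.*

1. *It is nonnegative on ballots with $a\succ b$ and nonpositive on ballots with $b\succ a$.*
2. *It does not decrease when $a$ is raised.*
3. *It takes a single positive value on the ballots with $b$ last, and a single negative value on those with $a$ last.*

We next pass from walls to regions. Let $U\subseteq\Omega$ be open and convex. Let $\delta$ satisfy $N_{xy}(\delta)\ge0$ for every wall of $R_x$ meeting $U$. If $p\in R_x\cap U$ and $p+\delta\in U$, then $p+\delta\in R_x$. To see this, approximate $p$ by points $p'$ in chambers of $x$ such that the segment from $p'$ to $p'+\delta$ misses all cells of codimension at least two. Such a segment could leave $R_x$ only through a wall with $N_{xy}(\delta)<0$. Now let $p'$ tend to $p$.

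The same translation carries interior points to interior points. If all the inequalities are strict, they also hold for vectors near $\delta$, so $p+\delta$ is interior even when $p$ is not. We apply these facts with Theorem 4, taking $U=\Omega$ in the first two cases below and a small ball in the third.

**Theorem 5.** *The following hold as long as the profile stays in $\Omega$.*

1. *Both $R_x$ and its interior are preserved by adding ballots with $x$ first, by raising $x$, and by rearranging the other candidates on ballots with $x$ last.*
2. *Removing a positive amount of a ballot with $x$ last carries $R_x$ into its interior.*
3. *If $x$ is the lowest-ranked contender on $\sigma$, then $x$ remains a contender when a small amount of $\sigma$ is removed.*

By part 2, a line in the direction of a ballot with $x$ last meets the boundary $\partial R_x$ at most once in $\Omega$.

### 5.2 Three-way ties

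Call a cell of codimension two a *junction* if it has at least three contenders. Near a point $p$ of a junction, the regions are determined by their cross-sections in a transverse plane, where the walls appear as rays from the origin.

Let $x$ be a contender, and let $\lambda$ have $x$ last. By Theorem 4, the image of $\lambda$ in this plane is transverse to every wall of $R_x$. Two such walls on the same side of the line spanned by that image would both meet a parallel line, which we have just excluded. So $x$ has only two walls and occupies a single sector. Its two neighbors $y$ and $y'$ are distinct, since there are at least three contenders.

The angle of this sector is less than $180^\circ$. Otherwise the sector would contain the half-plane $N_{xy'}\ge0$. Adding to $p$ a little of a ballot with $y$ first and $y'$ last would then lead to the interior of $R_x$, although $y$ remains a contender by Theorem 5.

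The two normals of $x$ are thus independent, so they span every wall normal at the junction. By Theorem 4(3), all these normals are constant on the ballots with $x$ last. For a wall between two contenders other than $x$, Theorem 4(1) shows that the constant is both nonnegative and nonpositive. Hence:

$$
\text{a wall normal not involving }x\text{ vanishes on all ballots with }x\text{ last.} \tag{2}
$$

With four or more contenders, some contender would not be a neighbor of $x$. Its two normals would vanish on $\lambda$ while spanning the normals of $x$, contrary to Theorem 4(3). There are therefore exactly three contenders.

Let $\sigma$ rank them $a\succ b\succ z$. We claim that $N_{ab}(\sigma)=0$. If not, then $N_{ab}(\sigma)>0$. Write $N_{az}=\alpha N_{ab}+\beta N_{bz}$. Evaluating on a ballot with $a$ last and on one with $z$ last, and using (2), gives $\alpha,\beta>0$. So $N_{az}(\sigma)>0$ as well.

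Take a small rational $t>0$ and a rational $q$ close to $p-\frac t2\sigma$, such that every $q+t\tau$ lies in a chamber. Both $N_{ab}$ and $N_{az}$ are negative at $q$ and positive at $q+t\sigma$. A bloc of weight $t$ can therefore attain $a$, and it can attain nobody outside $\{a,b,z\}$.

Give this bloc a sincere ranking that ends $a\succ b\succ z$. By the LEC, it can elect $a$ with a ballot ending in $z$ or in $b$. But by (2), the first kind leaves $N_{ab}$ negative and the second leaves $N_{az}$ negative. The sector of $a$ requires both to be nonnegative, so we have a contradiction.

**Theorem 6.** *A junction has exactly three contenders, with one wall between each pair. The normal of the wall between two of them vanishes on every ballot that ranks the third below both.*

### 5.3 Ties among any number of candidates

Let $p\in\Omega$ have at least two contenders, one of which is $z$. Let $H$ be the span of the ballots on which $z$ is the lowest member of $J(p)$. We will show that a small change in $H$ that keeps $z$ tied keeps every contender.

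Call $x$ and $y$ *adjacent at $p$* if $p$ is a limit of profiles whose contenders are exactly $x$ and $y$.

*Step 1. If $b$ is adjacent to $z$ at $p$, then $b\in J(p+\delta)$ for every small $\delta\in H$ with $p+\delta\in\partial R_z$.*

Fix a ballot $\lambda$ with $z$ last, and let $\pi$ be the projection along $\lambda$. For small $t>0$, Theorem 5(2) puts $p-t\lambda$ in the interior of $R_z$ and $p+t\lambda$ outside $R_z$. Each nearby line parallel to $\lambda$ therefore meets $\partial R_z$ exactly once, at a point depending continuously on the line. So $\pi$ identifies a neighborhood of $p$ in $\partial R_z$ with a ball. Take this neighborhood so small that all contenders in it belong to $J(p)$.

Each junction meeting the neighborhood has contenders $z,x,y$ for some $x,y$, and lies in the hyperplane $N_{xy}=0$. By Theorem 6, this $N_{xy}$ vanishes on both $\lambda$ and $\delta$.

The profiles with contenders exactly $z,b$ form a relatively open subset of $\partial R_z$. Choose $p'$ in this subset, close to $p$ and in general position. Then $p'$ lies on none of the hyperplanes just mentioned, and the segment from $\pi(p')$ to $\pi(p'+\delta)$ misses the projections of all cells of codimension at least three.

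Lift this segment to $\partial R_z$. Each $N_{xy}$ above is constant and nonzero along the lift, so the lift meets no junction. Every point of it has exactly two contenders. The pair is locally constant, and hence is $\{z,b\}$ throughout. Letting $p'$ tend to $p$ proves Step 1.

*Step 2. At every profile, any two contenders are adjacent.*

We use induction on the number of contenders, the case of two being immediate. The adjacency graph on $J(p)$ is connected, since any two chambers near $p$ can be joined by a short segment missing the cells of codimension at least two. It is enough to show that if distinct $b$ and $c$ are adjacent to $z$, then they are adjacent to each other.

Let $\lambda$ have $z$ last, and let $\lambda'$ have $b$ first and $z$ last. For small $t>0$, Theorem 5(1), used in both directions, puts $p+t(\lambda-\lambda')$ on $\partial R_z$. By Step 1, $b$ is a contender there. Adding $t\lambda'$ shows that $b\in J(p+t\lambda)$. In the same way $c\in J(p+t\lambda)$.

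But $J(p+t\lambda)\subseteq J(p)\setminus\{z\}$. By induction, $b$ and $c$ are adjacent at $p+t\lambda$. Letting $t$ tend to zero proves Step 2. The two steps give:

**Theorem 7.** *Let $z$ be one of at least two contenders at $p\in\Omega$. Let $\delta$ be a sufficiently small combination of ballots on which $z$ is the lowest contender. If $p+\delta\in\partial R_z$, then $J(p+\delta)=J(p)$.*

This lets us locate some ties exactly. By symmetry, everyone is a contender at a profile with equal amounts of all ballots. Rearrange the ballots with $z$ last, moving along a segment in $\Omega$. The segment stays in $\partial R_z$ by Theorem 5(1), so $J$ is constant along it by Theorem 7. Doing this for each $z$ in turn, we can reach any profile in $\Omega$ with the same total and equal last-place counts.

Suppose instead that a contender $a$ has the largest last-place count, and that $v_y<v_a$. Add ballots with $a$ first until every count except that of $y$ equals $v_a$. Then $a$ is still a contender. The new profile is also obtained from one with equal counts by removing ballots with $y$ last. By Theorem 5(2) its only contender is $y$, a contradiction.

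**Theorem 8.** *If the last-place counts of a profile in $\Omega$ are all equal, then everyone is a contender. Otherwise no candidate with the largest count is a contender.*

## 6 The Factor of Two Cannot Be Improved

### 6.1 Exchanging ballots within a tie

To work with profiles containing only a few ballot types, fix a background profile $u$ with the same positive amount of every ballot. For $p\ge0$, the *contenders of $p$* will mean the members of $J(p+u)$. We call $p$ *contested* if there are at least two. Ballot counts refer to $p$ alone.

Let $p$ be contested and contain an amount $M>0$ of $\sigma$. Let $z$ be the lowest contender on $\sigma$, and obtain $\sigma'$ by lowering $z$. Consider the profiles

$$
p'=p-M\sigma+\alpha\sigma+\beta\sigma',\qquad \alpha,\beta\ge0,\quad\alpha+\beta\le M, \tag{3}
$$

that retain all contenders of $p$. They form a compact set containing $p$, so we may choose one with $\alpha$ as small as possible.

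Suppose that $\alpha>0$ and that $p'$ has no new contender. Put $q=p'+u$, and take a small $t$ with $0<t\le\alpha$. By Theorem 5(3), $q-t\sigma\in R_z$. On the other hand, $q-t\sigma+t\sigma'$ is not interior to $R_z$, since raising $z$ takes it to the boundary point $q$. Hence $q-t\sigma+t'\sigma'\in\partial R_z$ for some $t'\in[0,t]$. By Theorem 7 this profile has the same contenders as $q$, contradicting the choice of $\alpha$.

**Theorem 9.** *An exchange of the form (3) can be made so that all contenders are retained, and either $\alpha=0$ or a new contender appears.*

### 6.2 Last places are vetoes

Apply Theorem 9 to a ballot type in $p$ that does not end in a contender, lowering its lowest contender to last place. Repeat while such a type remains. We call this *sweeping*. The process terminates, because each step either adds a contender or reduces the number of such types present.

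For any candidate $y$, let $h_y(p)$ be the amount of ballots in $p$ on which no contender is below $y$. A sweeping step does not increase $h_y$. Indeed, the new ballot ends in a contender $z$, so it is counted only if $y=z$, and then the ballot it replaces was counted too. A step also does not increase $|p|$, and it removes no ballot ending in a contender.

Let $p^*$ be the result of sweeping. Only contenders have last places in $p^*$, so some contender has the largest last-place count in $p^*+u$. By Theorem 8 all the counts are equal. For a contender $a$ of $p$ we obtain

$$
h_y(p)\ge h_y(p^*)\ge v_y(p^*)=v_a(p^*)\ge v_a(p),
\qquad
|p|\ge|p^*|=m\,v_a(p^*).
$$

**Theorem 10.** *If $p$ is contested and $a$ is a contender, then $h_y(p)\ge v_a(p)$ for every candidate $y$. Moreover, $v_a(p)\le|p|/m$.*

It follows that a candidate $a$ ranked last on more than $1/m$ of a profile in $\Omega$ is never a contender. Otherwise we could add ballots with $a$ last, if necessary, until a second contender appeared, as Theorem 8 ensures. Writing the result as $p+u$ for a small background would contradict Theorem 10. Every admissible method thus gives minorities the veto over one candidate that Moulin proposed as a principle of fairness [7].

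### 6.3 Each place doubles the cost

Let $p$ be contested, and let $a$ and $x$ be contenders with $v_a(p)>0$. Suppose that all ballots counted by $h_x(p)$ are of one type $\sigma$, which has $j$ candidates below $x$. Write $M=h_x(p)$. We prove by induction on $j$ that

$$
M\ge2^jv_a(p).
$$

The case $j=0$ is Theorem 10, so let $j\ge1$. None of the exchanges below decreases $v_a$. By Theorem 10, every $h_y$ therefore stays positive throughout.

First sweep all ballot types other than $\sigma$. Each has a contender below $x$, so no ballot created in this way is counted by $h_x$. Since $h_x$ stays positive, no candidate below $x$ on $\sigma$ becomes a contender. At the end, the amount of $\sigma$ is still $M$. Every other ballot ends in a contender different from $x$; call these the *swept* ballots.

Let $y$ be directly below $x$ on $\sigma$, and obtain $\sigma'$ by interchanging them. Since $\sigma'$ ends in $x$ or in a non-contender, it is not yet present. Apply Theorem 9, replacing $M\sigma$ by $\alpha\sigma+\beta\sigma'$.

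Consider $h_y$ in the new profile. It counts no swept ballot, because these end in old contenders and $y$ was not one. It does not count $\sigma'$, which has $x$ below $y$. Since $h_y>0$, we must have $\alpha>0$, and no contender lies below $y$ on $\sigma$.

Because $\alpha>0$, a new contender $c$ has appeared. If $c$ were above $x$ on $\sigma$, then $h_c$ would count neither $\sigma$, nor $\sigma'$, nor any swept ballot. This would make $h_c$ zero, which is impossible. Hence $c=y$.

Both $x$ and $y$ are now contenders. The only type counted by $h_y$ is $\sigma$, which has $j-1$ candidates below $y$. The only type counted by $h_x$ is $\sigma'$, which has $j-1$ candidates below $x$. The induction hypothesis applies to each, so

$$
M\ge\alpha+\beta\ge2^{j-1}v_a(p)+2^{j-1}v_a(p).
$$

**Theorem 11.** *Let $a$ and $x$ be contenders of a contested profile $p$, with $v_a(p)>0$. If $h_x(p)$ counts a single ballot type, and that type has $j$ candidates below $x$, then $h_x(p)\ge2^jv_a(p)$.*

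To finish, let $\sigma$ begin with $a\succ b$, and let $\lambda$ have $b$ first and $a$ last. Fix $0<M<2^{m-2}$. We claim that $a$ is not a contender of $M\sigma+\lambda$.

Suppose that it is. By Theorem 8, $a$ is not a contender of $M\sigma+t\lambda$ when $t>M$. So for some $t\ge1$, the profile $p=M\sigma+t\lambda$ is contested and has $a$ among its contenders. Theorem 10 gives $h_b(p)>0$. The ballot $\lambda$ is not counted by $h_b$, so no contender is below $b$ on $\sigma$. The second contender must then be $b$. Theorem 11 gives $M\ge2^{m-2}t$, a contradiction.

The background $u$ can be as small as we please. Thus $a$ loses at rational profiles in chambers arbitrarily close to $M\sigma+\lambda$. Clearing denominators, and taking $M$ close to $2^{m-2}$, we obtain our second main result.

**Theorem 12.** *Let a method for $m\ge3$ candidates satisfy Regularity, Monotonicity, Participation and the LEC. For every $r<2^{m-2}$ there is an untied election in which a candidate ranked first by a majority of more than $r$ to 1 loses. The winner of that election loses a pairwise contest by more than $r$ to 1. Both ratios in Theorem 3 are therefore optimal among such methods.*

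## 7 Single Voters vs. Blocs

The proof of Theorem 12 uses blocs and compares electorates of different sizes. We now show that anonymity and the protection of single voters do not by themselves force an exponential ratio. We use the tokens of voting by veto [7, 10], whose connection with matchings is developed in [11]. We allot the tokens by a cheapest assignment, so the voters need not act in turn.

Fix the number of voters $n\ge m-1$. Distribute $n+1$ tokens among the candidates in advance, giving each at least $k=\lfloor(n+1)/m\rfloor$. For a voter with ballot $\sigma$, the cost of cancelling a token of $x$ is the number of candidates below $x$ on $\sigma$, plus a constant $\varepsilon(\sigma,x)\in(0,1)$. Choose these constants so that, together with 1, they are linearly independent over the rationals.

Assign the voters to distinct tokens at least total cost, and elect the owner of the remaining token. By the choice of constants, all cheapest assignments send the same number of voters of each ballot type to each candidate. The method is thus well defined and anonymous.

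Single out one voter. A cheapest assignment $\mu$ of the others leaves two tokens, owned by $x$ and $y$, say. Whatever ballot she casts, let $\mu'$ be a cheapest assignment of all $n$ voters. In the symmetric difference of $\mu$ and $\mu'$, an alternating path runs from her to a token unused by $\mu$. Switching both assignments along this path preserves their combined cost, so both results are again cheapest. The result that includes her uses all the tokens used by $\mu$. Hence the winner is $x$ or $y$.

If $x=y$, she may vote sincerely. Otherwise suppose that she prefers $x$, and let her move $y$ to the bottom of her sincere ranking. Extending $\mu$ by giving her the spare token of $y$ minimizes both her cost and the others' cost. So $x$ wins, and her ballot is sincere down to $x$.

Finally, suppose that $b$ wins and $a\ne b$. At least $k$ voters cancel tokens of $a$. Each ranks $b$ above $a$, since otherwise moving that voter to the spare token of $b$ would reduce the cost.

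**Theorem 13.** *For each fixed $n\ge m-1$, there is an anonymous method for $n$ voters that satisfies the LEC for blocs of size one, and whose winner is ranked above any given rival by at least $\lfloor(n+1)/m\rfloor$ voters.*

The resulting bound on pairwise defeats tends to $m-1$ to 1 as $n$ grows. No method has a better limit: when $m$ equal groups cast the cyclic shifts of one ranking, every candidate loses some contest by that ratio.

## 8 Conclusions

The need to vote for a lesser evil can be removed from the entire ballot while every place keeps an effect on the outcome. Among regular, monotonic methods with Participation that protect blocs in this way, the best guarantee for a popular favorite is victory whenever that candidate's first-place share exceeds

$$
\frac{2^{m-2}}{2^{m-2}+1}.
$$

This share is $4/5$ with four candidates, $8/9$ with five and $16/17$ with six, and the doubling method attains it. We have not determined whether Theorem 12 remains true when Participation alone is dropped.
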